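\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rent}{\mathrm{rent}}
\newcommand{\waste}{\mathrm{waste}}
\newcommand{\FB}{\mathrm{FB}}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Contracts with Information Acquisition for Many Projects,\\ via Ruin Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal delegates $n$ independent projects to an agent with limited liability.
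The agent may privately buy signals, one after another, before she selects a contract and takes a hidden action on each project.
We ask how much of the first-best surplus the principal must give up.
Suppose the projects are copies of one finite project that has a free action, one costly signal that is strictly worth buying, and a unique efficient action for each realization.
We prove that the least loss over all mechanisms is $(\rho+o(1))\ln n$.
The constant $\rho\ge 0$ solves a convex program about a single project: it is the least Aumann--Serrano riskiness of the agent's interim utility, over an explicit polyhedron.
It vanishes for pure information acquisition, but can be positive once actions are hidden, and then linear contracts lose $\Omega(n)$.
We also show that a single debt contract loses $O(\log n)$ even when projects differ and each has many signals, provided that rewards are bounded, signal costs are bounded below, and no project can be run almost efficiently at almost no cost.
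\end{abstract}

\section{Introduction}
An agent who is hired to act is often also expected to find out which action is best.
\citet{PW} formalized this as \emph{Contracts with Information Acquisition}.
They showed that, with one signal, a linear program finds the cheapest menu of contracts for a given plan.
They asked what happens with several signals, what happens when the principal optimizes over plans, and whether simple contracts perform well.

We study these three questions when the agent is responsible for many projects:
\begin{enumerate}
  \item The principal delegates $n$ independent projects and announces the terms.
  \item The agent privately buys signals about them, in any order, and stops when she likes.
  \item She selects a contract and takes a hidden action on each project.
  \item The principal collects the rewards and pays her according to the outcomes.
\end{enumerate}
The principal's \emph{loss} is the first-best surplus minus his expected profit.

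\paragraph{Examples.}
A contractor maintains a fleet of machines and should diagnose each one before choosing a light or a heavy repair.
The owner sees only which machines run afterwards.
Similarly, a law firm with a docket of cases should research each one before deciding how hard to pursue it, while the client sees only the verdicts.

\paragraph{Limited liability.}
If payments could be negative, the principal would sell the projects to the agent and lose nothing.
With nonnegative payments, the agent can give up at any time and lose only what she has spent.
Pay for work already done then serves as a bond, as in \citet{Lazear}.
This bond grows on average, but bad news erodes it.
The principal therefore faces the problem of an insurer, who must hold enough capital to make ruin unlikely.

\subsection{Our results}
\paragraph{Debt contracts.}
We first analyze one simple contract: the principal keeps the total reward up to a face value, and the agent gets the rest.
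Projects may differ and may each have many signals.
Assume that rewards lie in $[0,1]$, that every signal costs at least $\kappa>0$, and that no project can be run almost efficiently at almost no cost.
Then, for any $\theta<8\kappa$, debt loses at most $(\ln n)/\theta+O(1)$ (Theorem~\ref{thm:debt}).
To write the contract, the principal needs only $n$, $\kappa$, and the first-best surplus.
The constant $8$ is the best possible for any mechanism.

\paragraph{The general problem.}
Our main result (Theorem~\ref{thm:main}) concerns $n$ copies of a finite project in the model of \citet{PW}.
Assume that some action is free, that the signal is costly but strictly worth buying, and that efficient actions are unique.
Then the least loss is
\[ (\rho+o(1))\ln n , \]
where $\rho$ is the value of an explicit convex program.
The lower bound allows randomized and interactive mechanisms, arbitrarily large payments, and any plan.
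The upper bound uses a menu of lotteries that audits a few projects at high stakes.

\paragraph{Where the logarithm comes from.}
For pure information acquisition, $\rho=0$.
With hidden actions, $\rho$ is already positive in a repair problem with two outcomes and three actions (Example~\ref{ex:repair}).
For that problem, our results give the following picture.
\begin{center}
\begin{tabular}{ll}
\toprule
Setting & Least loss\\
\midrule
Linear contracts, or a separate mechanism per project & $\Theta(n)$\\
Any mechanism, free signals & $\Theta(\sqrt{n\log n})$\\
Any mechanism, costly signals bought one at a time & $(1+o(1))\log_2 n$\\
Any mechanism, costly signals bought all at once & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}
\paragraph{Information acquisition.}
Learning before signing a contract goes back to \citet{CK}.
\citet{PW} solve pure information acquisition with one signal in closed form.
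\citet{HSLW} study many independent forecasting tasks, including sequential effort.
They give constant-factor approximations under a bound on the score, for signals that either reveal the state or are silent.
Their agent does not influence the outcomes.
\citet{PY} study bundling when a buyer chooses one free signal about many goods.

\paragraph{Contracts for many projects.}
The idea that diversification makes debt nearly efficient is due to \citet{Diamond}; see also \citet{Innes} on debt under limited liability.
For pure hidden action, \citet{Laux} shows that combining identical projects drives the payment to the first-best cost.
\citet{STT} give algorithms for heterogeneous and dependent tasks, and list adaptive agents as an open direction.
In these models the agent learns nothing before acting.
With free private information, linking many problems approaches the first best \citep{Armstrong,JS}.
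We know of no earlier tight rate for many projects with both costly learning and hidden actions.

\paragraph{Tools.}
The riskiness index is that of \citet{AS}.
It is the reciprocal of the adjustment coefficient of ruin theory \citep{Meilijson}.
Exponential submartingales give lower bounds on controlled ruin probabilities in \citet{GGS}.
Our lower bound extracts a mechanism for one project from a mechanism for many, in the spirit of \citet{HN}.
The value of rare, large payments in randomized menus was observed by \citet{CMG}.
Mixing a contract with the reward to strengthen incentives appears in \citet{DRT}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Variable definitions.}
A \emph{project} has finite sets of signal realizations $\Sigma$, actions $A$, and outcomes $\Omega$.
Its signal $S$ has distribution $q$, with $q_0:=\min_\sigma q(\sigma)>0$, and costs $\kappa\ge0$ to observe.
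Action $a$ costs $c_a\ge0$, and we always assume that some action is free.
If $S=\sigma$, action $a$ produces an outcome $W\sim p_{a,\sigma}$, worth $r(W)\ge0$ to the principal.
The symbol $\bot$ stands for an unobserved signal, and $p_{a,\bot}=\E\, p_{a,S}$.
We write $\bar\Sigma=\Sigma\cup\{\bot\}$ and $x_+=\max\{x,0\}$.
For $t\in\reals^\Omega$, let $\bar t(p)=\sum_\omega p(\omega)t(\omega)$.

There are $n$ independent copies of the project, and both parties are risk neutral.
The order of events is as follows.
\begin{enumerate}
  \item The principal commits to a mechanism.
  \item The agent privately buys signals, one at a time. Each decision may depend on all she has seen.
  \item The parties settle on a contract. From here on, no signals can be bought.
  \item The agent privately takes an action on each project.
  \item The outcomes $W_1,\dots,W_n$ are drawn independently, and the agent is paid.
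\end{enumerate}
A \emph{mechanism} is a finite protocol for exchanging messages during Steps 2 and 3, in which the principal may toss coins, together with a payment rule.
The payment is a \emph{nonnegative} function of the messages, coins, and outcomes.
Menus of contracts and menus of lotteries over contracts are special cases.
The agent plays a best response, which we may take to be pure.
The free action guarantees her a nonnegative utility, so participation is automatic.

\paragraph{The loss.}
For $\tau\in\bar\Sigma$, let $w(\tau)=\max_a\,(\bar r(p_{a,\tau})-c_a)$.
The first-best surplus of one project is $V=\max\{\E w(S)-\kappa,\ w(\bot)\}$.
Let $\rent$ be the agent's expected utility, and let $\waste$ be $nV$ minus the expected total surplus.
Both are nonnegative, and the principal's loss is $\rent+\waste$.
Let $L_n$ be its infimum over all mechanisms and best responses.
Implicit constants may depend on the project and on other fixed parameters, but never on $n$.

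\begin{definition}[Regular project]
A project is \emph{regular} if $\E w(S)-\kappa>w(\bot)$ and, for each $\sigma\in\Sigma$, a unique action $f(\sigma)$ attains $w(\sigma)$.
We then fix $\Delta>0$ such that $w(\bot)\le V-\Delta$ and $\bar r(p_{a,\sigma})-c_a\le w(\sigma)-\Delta$ whenever $a\ne f(\sigma)$.
\end{definition}

For a regular project, call copy $i$ \emph{mishandled} if $S_i$ is not bought or its action $a_i$ is not $f(S_i)$.
Let $\pi_i$ be the probability of this.
Whether $S_i$ is bought is independent of $S_i$, and if it is not bought, so is $a_i$.
Hence the waste on copy $i$ is the mean of a variable that equals $w(S_i)-\bar r(p_{a_i,S_i})+c_{a_i}$ if $S_i$ is bought and $V-\bar r(p_{a_i,\bot})+c_{a_i}$ otherwise.
It follows that
\begin{equation}\label{eq:waste}
 \Delta\sum_i\pi_i\ \le\ \waste\ \le\ O\Big(\sum_i\pi_i\Big).
\end{equation}

\subsection{The riskiness of a project}
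Fix a regular project.
We describe the ways to elicit its efficient plan with zero rent when payments may be negative.
Besides ordinary contracts, we allow \emph{side bets}.
A side bet models a rare event, announced before the agent acts, in which the stakes are so high that action costs are negligible.
Let $P_\tau$ be the convex hull of $\{p_{a,\tau}:a\in A\}$.
An agent with information $\tau$ values a side bet $z\in\reals^\Omega$ at
\[ h_\tau(z)=\max_{a}\bar z(p_{a,\tau}), \]
which is the support function of $P_\tau$.

\begin{definition}[Scheme, $\U$]
A \emph{scheme} assigns to each report $\sigma\in\Sigma$ a contract $t_\sigma\in\reals^\Omega$ and side bets $z_{\sigma,1},\dots,z_{\sigma,m}\in\reals^\Omega$.
The value of report $\sigma$ and action $a$ under information $\tau$ is
\[ \Phi(\sigma,a\mid\tau)=\bar t_\sigma(p_{a,\tau})-c_a+\sum_{l=1}^m h_\tau(z_{\sigma,l}). \]
For $u\in\reals^\Sigma$, put $u(\bot)=0$.
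The scheme \emph{supports} $u$ if $\E u(S)=\kappa$ and
\[ \Phi(\sigma,f(\sigma)\mid\sigma)=u(\sigma),\qquad \Phi(\sigma,a\mid\tau)\le u(\tau)\qquad(\sigma\in\Sigma,\ a\in A,\ \tau\in\bar\Sigma). \]
Let $\U$ be the set of vectors supported by some scheme.
\end{definition}

Thus $u(\sigma)$ is the agent's utility after seeing $\sigma$, not counting the sunk cost $\kappa$.
For example, the \emph{sale}, which has $t_\sigma=r-V$ and zero side bets, supports $u(\sigma)=w(\sigma)-V$.

\begin{lemma}\label{lem:poly}
$\U$ is a nonempty polyhedron.
Specifically, $u\in\U$ if and only if there are $t_\sigma,z_{\sigma,a}\in\reals^\Omega$ such that
\begin{equation}\label{eq:system}
\begin{aligned}
 \E u(S)&=\kappa,\\
 \bar t_\sigma(p_{f(\sigma),\sigma})-c_{f(\sigma)}+\textstyle\sum_{a}\bar z_{\sigma,a}(p_{a,\sigma})&=u(\sigma) &&\forall\sigma\in\Sigma,\\
 \bar t_\sigma(p_{b,\tau})-c_b+\textstyle\sum_{a}\bar z_{\sigma,a}(p_{\phi(a),\tau})&\le u(\tau) &&\forall\sigma\in\Sigma,\ \tau\in\bar\Sigma,\ b\in A,\ \phi:A\to A.
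\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Maximizing over $\phi$ shows that a solution of \eqref{eq:system} is a scheme supporting $u$.
Conversely, take a scheme supporting $u$.
Assign each bet $z_{\sigma,l}$ to an action attaining $h_\sigma(z_{\sigma,l})$, and add up the bets assigned to each action.
Since $h_\tau$ is subadditive, this gives a solution of \eqref{eq:system}.
The sale shows that $\U$ is nonempty.
\end{proof}

\begin{definition}[Riskiness]
Let $\kappa>0$. For $u\in\U$, define
\[ \Risk(u)=\inf\{\lambda>0:\ \E e^{-u(S)/\lambda}\le1\},\qquad \rho=\inf_{u\in\U}\Risk(u). \]
\end{definition}

The map $\theta\mapsto\E e^{-\theta u(S)}$ is strictly convex, with value $1$ and slope $-\kappa$ at zero.
So $\Risk(u)$ is finite, and the map is below $1$ for $0<\theta<1/\Risk(u)$ and above $1$ for $\theta>1/\Risk(u)$.
Here $1/0=\infty$.
The number $\rho$ is the value of the convex program
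\[ \inf\ \lambda\quad\text{s.t.}\quad \lambda>0,\quad u\in\U,\quad \lambda\ln\E e^{-u(S)/\lambda}\le0 . \]

\paragraph{Useful facts.}
For each $B$, the set $\{u\in\U:u\ge-B\}$ is compact, because $\E u(S)=\kappa$.
Also, $u\ge-\Risk(u)\ln(1/q_0)$.
Together these show that \emph{$\rho=0$ if and only if $\U$ contains a nonnegative vector}.

\begin{example}[Repairs]\label{ex:repair}
A job is easy with probability $2/3$ and hard otherwise.
Diagnosis costs $\kappa=1/3$.
Success is worth $10$ and failure is worth $0$.
Idling is free and fails.
A light repair costs $1$ and succeeds exactly on easy jobs.
A heavy repair costs $3$ and always succeeds.
The project is regular, with $V=8$ and $w(\bot)=7$.

Both types of job allow sure success and sure failure, so both value side bets equally.
Reporting ``hard'' and repairing an easy job lightly gives $u(\mathrm{easy})\ge u(\mathrm{hard})+2$.
Reporting ``easy'' and repairing a hard job heavily gives the reverse inequality.
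Hence $\U=\{(1,-1)\}$.
The equation $\frac23e^{-\theta}+\frac13e^{\theta}=1$ has the root $\theta=\ln2$, so $\rho=1/\ln2$.

Now add a free action that fails on easy jobs and yields a third, worthless outcome on hard ones.
This action is never efficient, and without side bets only $(1,-1)$ can be supported.
But take the sale, add a side bet paying $2$ on the new outcome, and charge $2/3$ for it.
This supports $(1/3,1/3)$, so $\rho$ drops to zero.
\end{example}

\begin{example}[Pure information acquisition]
Let the actions be free, observable decisions.
That is, the outcome is a pair $(a,W')$, where the law $p_\sigma$ of $W'$ does not depend on $a$.
Let $p_0=\E\,p_S$.
The cone of \citet{PW} is $G(p)=\alpha\max_{\omega:p_0(\omega)>0} p(\omega)/p_0(\omega)$, where $\alpha>0$ solves $\E G(p_S)-\kappa=\alpha$.
Its subtangent contracts, lowered by $\alpha=G(p_0)$, support $u(\sigma)=G(p_\sigma)-\alpha\ge0$.
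So $\rho=0$.
\end{example}

\section{Debt Contracts}\label{sec:debt}
\subsection{Model}
In this section the projects are independent but need not be alike.
Each has a finite random state which, together with the action, determines the law of its outcome.
It offers finitely many signals, each a function of its state and each costing at least $\kappa>0$.
Noise can be included in the state, so the signals of one project may be correlated in any way.
Rewards lie in $[0,1]$.

Let $V_i(\eta)\in[0,1]$ be the largest expected surplus obtainable from project $i$ once information $\eta$ about it is in hand, ignoring sunk costs.
The first-best surplus is $\FB=\sum_iV_i(\emptyset)$.
Project $i$ is \emph{$\delta$-demanding} if each of its actions either costs at least $\delta$ or, when taken without information, yields surplus at most $V_i(\emptyset)-\delta$.
A regular project is $\Delta$-demanding.
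The \emph{debt contract with cushion $R$} pays the agent
\[ \Big(\sum_i r_i(W_i)-(\FB-R)\Big)_+ . \]
She \emph{defaults} if the total reward is below the face value $\FB-R$.
The principal receives the smaller of these two amounts, so
\begin{equation}\label{eq:default}
 \text{loss}\le R+n\Pr[\text{default}].
\end{equation}

\subsection{Results}
\begin{theorem}\label{thm:debt}
Fix $\kappa,\delta>0$ and $0<\theta<8\kappa$, and let $n$ be large enough in terms of these.
For any $n$ projects as above that are $\delta$-demanding, the debt contract with cushion $(\ln n)/\theta$ loses at most $(\ln n)/\theta+\theta+2$ under every best response.
\end{theorem}

The proof separates the agent's luck from her mistakes.
A purchase at price $\kappa'$ moves her information on some project $i$ from $\eta$ to $\eta'$.
Its \emph{luck} is $V_i(\eta')-\E[V_i(\eta')\mid\eta]$, and its \emph{regret} is $V_i(\eta)-\E[V_i(\eta')\mid\eta]+\kappa'\ge0$.
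The regret of a final action $a$ is $V_i(\eta)-\E[r_i\mid\eta,a]+c_a\ge0$.
Let $M$, $D$, and $C$ be her total luck, regret, and cost.
Let $\F$ be her information after she acts, and let $N=\sum_i r_i-\E[\sum_i r_i\mid\F]$.
Then $\E M=0$, and telescoping gives
\begin{equation}\label{eq:telescope}
 \sum_i r_i-(\FB-R)=\mu+N,\qquad\text{where }\mu=R+M-D+C .
\end{equation}
Put $s=\sqrt{n\ln n}$, $Q=\{\mu<s\}$, and $X=R+M+\theta C/(8\kappa)$.

\begin{lemma}\label{lem:debt}
Under the hypotheses of Theorem~\ref{thm:debt}, take any cushion $0\le R\le s$ and any best response.
Then $\Pr[\text{default}]\le\Pr[Q]+n^{-2}$, and for every $\lambda>0$,
\[ \lambda\,\E[D\one_{Q^c}]+\Pr[Q]\ \le\ \lambda/n+\E e^{-\lambda X}. \]
\end{lemma}
\begin{proof}
Given $\F$, Hoeffding's inequality shows that each of the events $N\ge s$ and $N\le-s$ has probability at most $n^{-2}$.
This proves the first claim.
Since $|N|\le n$, it also bounds the conditional mean of the payment $(\mu+N)_+$.
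That mean is at most $\mu+1/n$ if $\mu\ge s$, at most $1/n$ if $\mu\le-s$, and at most $2s+1/n$ if $|\mu|<s$.

Let $\alpha=1-\theta/(8\kappa)>0$.
We claim that $|\mu|<s$ implies $\alpha C\ge2s$.
Otherwise $C=O(s)$, so only $O(s)$ signals were bought and $|M|=O(s)$.
Each project on which nothing was bought adds at least $\delta$ to $C+D$.
Then $\mu\le-\delta n+O(s)<-s$ for large $n$, a contradiction.

So her expected utility given $\F$ is at most $R+M-D+1/n$ off $Q$.
On $Q$ it is at most $-(1-\alpha)C+1/n=R+M-X+1/n$.
The efficient policy earns her at least $R$, and hence so does a best response.
Therefore $\E[D\one_{Q^c}]+\E[X\one_Q]\le1/n$.
To finish, multiply by $\lambda$ and use $\lambda X\ge1-e^{-\lambda X}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:debt}]
Given the past, the luck of a purchase is centered and lies in an interval of length one.
By Hoeffding's lemma, it multiplies $e^{-\theta M}$ by at most $e^{\theta^2/8}$ in expectation.
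The price of that purchase multiplies $e^{-\theta^2C/(8\kappa)}$ by at most $e^{-\theta^2/8}$.
Thus $\E e^{-\theta X}\le e^{-\theta R}=1/n$.
Lemma~\ref{lem:debt} with $\lambda=\theta$ gives $\Pr[Q]\le(\theta+1)/n$, and \eqref{eq:default} completes the proof.
\end{proof}

\section{The General Problem}\label{sec:general}
We return to $n$ copies of one project and optimize over all mechanisms.

\begin{theorem}\label{thm:main}
For every regular project with $\kappa>0$,
\[ L_n=(\rho+o(1))\ln n . \]
The upper bound is achieved by menus of lotteries over contracts, under every best response.
\end{theorem}

The idea is to track the agent's \emph{stake}: what she expects to gain by carrying on, ignoring sunk costs.
The stake starts at the rent.
In any nearly efficient mechanism, it moves like a random walk whose steps are chosen from near $\U$.
She would give up if it became negative, so the principal must keep the probability of this near $1/n$.
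That requires an initial stake of about $\rho\ln n$.

\subsection{The lower bound}
The two lemmas here hold for every regular project, including $\kappa=0$.
Fix a mechanism and a best response, and let $U$ be the agent's realized utility.
Number the projects so that $\pi_1\le\dots\le\pi_n$, and put $\Pi_j=\pi_1+\dots+\pi_j$.
By \eqref{eq:waste},
\begin{equation}\label{eq:Pi}
 \Pi_j\le \frac{j\cdot\waste}{\Delta n}.
\end{equation}
So the agent almost always buys the first few signals at some point, and it would cost her very little to buy them at the outset.
Let $\F_j$ be generated by $S_1,\dots,S_j$, and define
\[ X_j=\E[U\mid\F_j]+\kappa j . \]
Then $X_0=\rent$ and $X_j-X_{j-1}=u_j(S_j)$, where $u_j\in\reals^\Sigma$ is $\F_{j-1}$-measurable and has $q$-mean $\kappa$.

\begin{lemma}\label{lem:quit}
For $k\le n$ and every $(\F_j)$-stopping time $\nu\le k$, we have $\E[(-X_\nu)_+]\le\kappa\Pi_k$.
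\end{lemma}
\begin{proof}
Consider the following deviation.
The agent first buys $S_1,\dots,S_\nu$.
If $X_\nu<0$, she buys nothing more and takes free actions, earning at least $-\kappa\nu$.
Otherwise she plays her best response from the start, consulting a stored signal only when it calls for that signal.
Stored signals that go unused cost at most $\kappa\Pi_k$ in expectation.
The deviation is not profitable, so
\[ 0\ \ge\ \E[\one_{\{X_\nu<0\}}(-\kappa\nu-U)]-\kappa\Pi_k\ =\ \E[(-X_\nu)_+]-\kappa\Pi_k. \qedhere \]
\end{proof}

The next lemma uses the theorem of \citet{Hoffman}: for each feasible finite linear system there is a constant $K$ such that a point violating each constraint by at most $x$ is within $Kx$ of a solution.
Distances are in the maximum norm.

\begin{lemma}\label{lem:local}
For all $j\le n$, we have $\E\dist(u_j,\U)=O(\kappa\Pi_j+\pi_j)$.
The constant depends only on the project.
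\end{lemma}
\begin{proof}
For $\sigma\in\Sigma$, let the \emph{$\sigma$-run} be the play of the best response when it is shown $\sigma$ in place of $S_j$.
Let $a^\sigma$ be the action it chooses on project $j$.
Let $U^\sigma(\omega)$ be its payment if $W_j=\omega$, minus its costs on the other projects.
These are independent of $S_j$.
Define
\[ x_{\sigma,a}=\Pr[a^\sigma=a\mid\F_{j-1}],\qquad y_{\sigma,a}(\omega)=\E[\one_{\{a^\sigma=a\}}U^\sigma(\omega)\mid\F_{j-1}]. \]
Suppose the agent has information $\tau$ about project $j$, plays the $\sigma$-run, and replaces $a^\sigma$ by $\phi(a^\sigma)$.
Apart from the price of $S_j$, her conditional expected utility is
\[ \Psi(\sigma,\phi\mid\tau)=\sum_a\big(\bar y_{\sigma,a}(p_{\phi(a),\tau})-x_{\sigma,a}c_{\phi(a)}\big). \]
Put $v(\sigma)=\Psi(\sigma,\mathrm{id}\mid\sigma)$ and $v(\bot)=\sum_\sigma q(\sigma)v(\sigma)-\kappa$.
Whether $S_j$ is bought does not depend on its value.
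Hence $u_j(\tau)=v(\tau)-v(\bot)$ for all $\tau\in\bar\Sigma$, and $\E U\le\E v(\bot)+\kappa\pi_j$.

We first bound the $\F_{j-1}$-measurable quantity
\[ \Gamma=\max_{\sigma,\phi,\tau}\big(\Psi(\sigma,\phi\mid\tau)-v(\tau)\big)\ge0 . \]
Let the agent deviate by first buying $S_1,\dots,S_{j-1}$ and computing a maximizer $(\sigma,\phi,\tau)$.
If $\tau=\bot$, she does not buy $S_j$, and plays the $\sigma$-run modified by $\phi$.
If $\tau\in\Sigma$, she buys $S_j$.
She then plays that modified run if $S_j=\tau$, and her best response otherwise.
Apart from the price of those among $S_1,\dots,S_{j-1}$ that go unused, this earns at least $v(\bot)+q_0\Gamma$.
Given $\F_{j-1}$, each $\sigma$-run is distributed as the true play conditioned on $S_j=\sigma$.
So the unused signals cost at most $\kappa\Pi_{j-1}/q_0$ in expectation.
The deviation is not profitable, and therefore $\E\Gamma\le\kappa\Pi_j/q_0^2$.

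Now substitute into \eqref{eq:system} the point
\[ u=u_j,\qquad t_\sigma=y_{\sigma,f(\sigma)}-v(\bot),\qquad z_{\sigma,f(\sigma)}=0,\qquad z_{\sigma,a}=y_{\sigma,a}\quad(a\ne f(\sigma)). \]
The first constraint holds exactly.
In the third, we may assume $\phi(f(\sigma))=b$, since $z_{\sigma,f(\sigma)}=0$.
Its left side then equals
\[ \Psi(\sigma,\phi\mid\tau)-v(\bot)+\Big(\sum_ax_{\sigma,a}c_{\phi(a)}-c_b\Big). \]
The last term is at most $(1-x_{\sigma,f(\sigma)})\max_ac_a$ in absolute value.
The same formula with $\phi=\mathrm{id}$ and $\tau=\sigma$ covers the second constraint.
So every constraint is violated by at most $\Gamma+O(\max_\sigma(1-x_{\sigma,f(\sigma)}))$.
This maximum has mean at most $\pi_j/q_0$.
The system \eqref{eq:system} depends only on the project, so Hoffman's theorem proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Assume $\rho>0$ and fix $\theta>1/\rho$.
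Choose $B$ with $q_0e^{\theta B}=2$, and let
\[ \Lambda(u)=\E\exp(-\theta\max\{u(S),-B\}). \]
If some coordinate of $u$ is at most $-B$, then $\Lambda(u)\ge2$.
On the compact set $\{u\in\U:u\ge-B\}$, we have $\Lambda(u)>1$, because $\theta>1/\Risk(u)$.
Since $\Lambda$ is Lipschitz, there is $\zeta>0$ such that $\Lambda(u)\ge1+\zeta$ whenever $\dist(u,\U)\le\zeta$.

We may assume $\waste\le(\ln n)/\theta$, since otherwise the loss is already that large.
Let $k=\lceil\ln n/\ln(1+\zeta)\rceil$.
Let $\nu$ be the first $j<k$ at which $X_j\le-1$ or $\dist(u_{j+1},\U)>\zeta$, and let $\nu=k$ if there is none.
This is a stopping time.
By Lemmas~\ref{lem:quit} and~\ref{lem:local}, Markov's inequality, and \eqref{eq:Pi},
\[ \Pr[\nu<k]=O(k\Pi_k)=O\big((\ln n)^3/n\big). \]

Let $G_j=\exp(-\theta\max\{X_j,-1-B\})$, which is at most $e^{\theta(1+B)}$.
If $j<\nu$, then $X_j>-1$, so
\[ \max\{X_{j+1},-1-B\}\le X_j+\max\{u_{j+1}(S_{j+1}),-B\}. \]
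Hence $\E[G_{j+1}\mid\F_j]\ge\Lambda(u_{j+1})G_j\ge(1+\zeta)G_j$ on $\{j<\nu\}$.
By optional stopping,
\[ e^{-\theta\cdot\rent}=G_0\le\E\big[(1+\zeta)^{-\nu}G_\nu\big]\le e^{\theta(1+B)}\Big(\Pr[\nu<k]+\frac1n\Big)=O\big((\ln n)^3/n\big). \]
The constants do not depend on the mechanism.
So $L_n\ge(\ln n-3\ln\ln n)/\theta-O(1)$, and we let $\theta$ decrease to $1/\rho$.
\end{proof}

\subsection{A matching mechanism}
We would like to run a good scheme on every project and add up the payments.
The difficulty lies in the side bets.
They distort actions, so we can afford to carry them out on only a few projects.
Their stakes must then be of order $n$, which is the scale at which limited liability binds.
We first make incentives strict, and then show that the bets can be clipped at a small cost to incentives.

Say that report $\sigma$ and information $\tau$ are \emph{mismatched} if $\tau=\bot$ or $P_\sigma\ne P_\tau$.
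A triple $(\sigma,a,\tau)$ is \emph{faulty} if $\sigma$ and $\tau$ are mismatched or $a\ne f(\tau)$.

\begin{lemma}\label{lem:strict}
The vectors $u$ supported by a scheme with the following properties are dense in $\U$.
\begin{enumerate}
\item[(a)] $h_\sigma(z_{\sigma,l})=0$ for all $\sigma$ and $l$.
\item[(b)] For some $g>0$, every faulty triple has $\Phi(\sigma,a\mid\tau)\le u(\tau)-g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the sale.
It has slack at least $\Delta$ when $\tau=\bot$ or $a\ne f(\tau)$.
For each pair $\sigma,\sigma'\in\Sigma$ with $P_\sigma\ne P_{\sigma'}$, choose $y\in\reals^\Omega$ with $h_\sigma(y)\ne h_{\sigma'}(y)$.
Shift $y$ by a constant so that one of these numbers is positive and the other negative.
Give every report $\sigma''$ a new side bet, equal to $y$ if $h_{\sigma''}(y)>0$ and to $0$ otherwise.
Subtract $\E[h_S(y)_+]$ from every contract.

Under information $\tau$, the new bet is worth at most $h_\tau(y)_+$.
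Equality holds for a truthful report, and fails when $\sigma$ is reported as $\sigma'$ or conversely.
Also $h_\bot(y)_+\le\E[h_S(y)_+]$.
So the new scheme supports a vector in $\U$, and no slack has decreased.
After all pairs are treated, (b) holds.

Next, take a convex combination of this scheme with any scheme supporting a vector in $\U$, by averaging the contracts and listing the scaled bets of both.
This averages $\Phi$ and $u$, so any positive weight on the first scheme preserves (b).
Finally, subtract the constant $h_\sigma(z_{\sigma,l})$ from $z_{\sigma,l}$ and add it to $t_\sigma$.
This gives (a) and does not change $\Phi$.
\end{proof}

\paragraph{Audits.}
Fix such a scheme, with $m\ge1$ bets per report.
Let $\beta>0$ and let $k\le n$ be a positive integer.
After receiving reports $\sigma_1,\dots,\sigma_n\in\Sigma$, the principal draws and announces an \emph{audit}.
It consists of a uniformly random set $I$ of $k$ projects and independent uniform labels $l_i\in\{1,\dots,m\}$.
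Define
\[ Y=\frac{nm}{k}\sum_{i\in I}z_{\sigma_i,l_i}(W_i),\qquad Z=\clip(Y)-\xi . \]
Here $\clip$ is the projection onto $[-\beta n,\beta n]$.
The number $\xi$ is the largest mean of $\clip(Y)$ that actions could achieve, given the audit, if the reports were true.
Thus $|Z|\le2\beta n$.

Let the agent's actual information be $\tau_1,\dots,\tau_n\in\bar\Sigma$.
Let $Z^*$ be the largest mean of $Z$ that she can achieve given the audit.
Let $d$ be the number of mismatched projects, and let $H=\sum_i\sum_lh_{\tau_i}(z_{\sigma_i,l})$.

\begin{lemma}\label{lem:audit}
For all $\beta,\epsilon>0$ there is $k$ such that, for all $n\ge k$ and all reports and information,
\[ \E Z^*\le\max\{H,-\beta n/2\}+\epsilon d . \]
\end{lemma}
\begin{proof}
In this proof, implicit constants do not depend on $k$.
Given the audit, the largest achievable mean of $Y$ is $y=\frac{nm}{k}\sum_{i\in I}h_{\tau_i}(z_{\sigma_i,l_i})$.
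Let $y'=\max\{y,-3\beta n/4\}$.

Suppose no audited project is mismatched.
Then $y=0$ by (a).
The mean of $\clip(Y)$ is multilinear in the $k$ outcome distributions, so its maximum depends only on the polytopes $P_{\tau_i}=P_{\sigma_i}$.
Hence $Z^*=0=y'$.

Now take any audit and any actions, and let $\tilde Y$ be $Y$ minus its conditional mean.
This is a sum of $k$ independent terms of size $O(n/k)$.
By Hoeffding's inequality, $\E[(|\tilde Y|-\beta n/4)_+]=O(ne^{-\Omega(k)})$.
Moreover,
\[ \clip(Y)\le\max\{Y,-\beta n\}\le y'+\tilde Y+(-\tilde Y-\beta n/4)_+ . \]
If the reports were true, (a) would provide actions giving $Y$ mean zero.
So the same tail bound gives $\xi\ge-O(ne^{-\Omega(k)})$.
Thus $Z^*\le y'+O(ne^{-\Omega(k)})$.
Some mismatched project is audited with probability at most $kd/n$, and therefore
\[ \E Z^*\le\E y'+O(dke^{-\Omega(k)}). \]

It remains to bound $\E y'$.
We have $\E y=H$.
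The $k$ terms of $y$ have size $O(n/k)$ and vanish except on mismatched projects.
Their covariances are nonpositive, as sampling is without replacement.
Hence $\operatorname{Var}(y)=O(nd/k)$.
Finally,
\[ y'\le\max\{H,-\beta n/2\}+(y-H)+(H-y-\beta n/4)_+ , \]
and $(x-\beta n/4)_+\le x^2/(\beta n)$.
So $\E y'\le\max\{H,-\beta n/2\}+O(d/k)$.
Taking $k$ large proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $0<\theta<1/\rho$.
It suffices to achieve loss $(\ln n)/\theta+O(1)$.
Some vector in $\U$ has $\E e^{-\theta u(S)}<1$, and by Lemma~\ref{lem:strict} we may take it to be supported by a scheme satisfying (a) and (b).
Set
\[ R=\frac{\ln n}{\theta},\qquad\beta=\frac{\min\{\kappa,\Delta\}}{20},\qquad\epsilon=\min\Big\{\frac g2,\frac\beta8\Big\}, \]
and take $k$ from Lemma~\ref{lem:audit}.
In Step 3 of the game, the agent reports $\sigma_1,\dots,\sigma_n$ and the principal announces an audit.
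The payment is $T=(\min\{T_1,T_2\}+Z)_+$, where
\[ T_1=R+\sum_it_{\sigma_i}(W_i),\qquad T_2=n^{3/4}+\sum_i\big(r(W_i)-V\big). \]
The cap $T_2$ guards against large deviations, which the clipped bets do not punish enough.

Let $X_j$ now be $R$ plus the sum of $u$ over the first $j$ signals that the agent buys.
Call a history of $j$ purchases \emph{typical} if each $\sigma$ has occurred $jq(\sigma)\pm n^{2/3}$ times.
In that case $X_j=\kappa j+o(n)$.
Her \emph{continuation utility} is her expected payment minus her future costs.
All payments and costs are $O(n)$, so events of probability $o(1/n)$ contribute $o(1)$.
The estimates below are uniform over histories, reports, and actions.

\smallskip
\emph{Finishing the job.}
We claim that, for a constant $B\ge0$, she can secure continuation utility $X_j-B$ at every typical history.
Let her buy the remaining signals and report truthfully.
She takes the efficient actions outside the audit, and actions attaining $\xi$ inside it, so that $\E Z=0$.
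Under the efficient plan, $t_S(W)$ and $r(W)-V$ both have mean $K=\kappa+\E c_{f(S)}>2\beta$.
So with probability $1-o(1/n)$,
\[ T_1=Kn+O(n^{2/3}),\qquad T_2=Kn+n^{3/4}+O(n^{2/3}), \]
and then $T=T_1+Z$.
Each remaining project contributes $\E u(S)-\kappa=0$, and changing $k$ actions has an effect of $O(1)$.
This proves the claim.
Call a history \emph{safe} if it is typical and $X_j\ge B+1$.

\smallskip
\emph{Stopping at a safe history.}
Suppose a best response stops buying at a safe history of length $j$, and fix its reports.
Given the audit, let $C$ be the total cost of her actions, and let $\ell\ge d$ be the number of faulty projects.
For $e\in\{1,2\}$, let $\mu_e$ be the mean of $T_e-C$ given the audit.
Property (b) gives the first bound below.
Typicality and $w(\bot)\le V-\Delta$ give the second.
\begin{equation}\label{eq:means}
 \mu_1\le X_j-H-g\ell,\qquad \mu_2\le X_j-\Delta(n-j)+o(n).
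\end{equation}
Note also that $T-C\le(T_e-C+Z)_+$ for both values of $e$.

Suppose $j\le n/2$.
By \eqref{eq:means} and Hoeffding's inequality, $T_2-C+Z\le X_j-\Delta n/4$ with probability $1-o(1/n)$.
Her continuation utility is then at most $(X_j-\Delta n/4)_++o(1)$.
For large $n$ this is less than $X_j-B$, contradicting optimality.

So $j>n/2$, and hence $X_j\ge6\beta n$.
Since $Z\ge-2\beta n$, we have $T-C\le\max\{2\beta n,T_e-C\}+Z$.
By Hoeffding's inequality, this maximum has mean at most $\max\{3\beta n,\mu_e\}+o(1)$ given the audit.
Let $\bar Z=\E Z^*\le2\beta n$.
Averaging over audits, her continuation utility is at most
\[ \E\max\{5\beta n,\ \mu_e+\bar Z\}+o(1). \]
We apply Lemma~\ref{lem:audit} and \eqref{eq:means}.
\begin{itemize}
\item If $H\ge-\beta n/2$, then $\mu_1+\bar Z\le X_j-g\ell+\epsilon d\le X_j-\epsilon\ell$.
\item If $H<-\beta n/2$, then $\mu_2+\bar Z\le X_j-\beta n/2+\epsilon n+o(n)\le X_j-\epsilon\ell$.
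\end{itemize}
Also $5\beta n\le X_j-\epsilon\ell$.
So her continuation utility is at most $X_j-\epsilon\,\E\ell+1$.
It is at least $X_j-B$ by optimality, which gives $\E\ell\le(B+1)/\epsilon$.

\smallskip
\emph{Accounting.}
The signals, in the order bought, are independent with law $q$.
So $e^{-\theta X_j}$ is a nonnegative supermartingale starting at $1/n$.
By the maximal inequality, $X_j$ ever falls below $B+1$ with probability at most $e^{\theta(B+1)}/n$.
By Hoeffding's inequality and a union bound, an atypical history occurs with probability $o(1/n)$.
Thus she stops at a safe history except with probability $O(1/n)$.

Every mishandled project is faulty, so \eqref{eq:waste} gives $\waste=O(1)$.
Let $J$ be the number of signals she buys.
Since $X_j-\kappa j$ is a martingale, $\rent\le\E[X_J-\kappa J]+O(1)=R+O(1)$.
\end{proof}

\begin{remark}
In the three-action project of Example~\ref{ex:repair}, the sale already satisfies (a) and (b).
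The mechanism is then exactly a debt contract, and it achieves the optimal loss $(1+o(1))\log_2n$.

Now make the two types of job equally likely, let success be worth $1$, and let the repairs cost $0$ and $1-3\kappa$, where $0<\kappa<1/5$.
This project is regular, and the same argument forces $u=\kappa\pm(1-3\kappa)/2$.
So $\theta=1/\rho$ solves $\ln\cosh(\theta(1-3\kappa)/2)=\theta\kappa$, and $\rho\sim1/(8\kappa)$ as $\kappa\to0$.
Hence no mechanism allows the constant $8$ in Theorem~\ref{thm:debt} to be increased.
\end{remark}

\subsection{Neighboring settings}
We close by establishing the remaining rows of the table in the introduction.

\begin{corollary}
If a regular project has $\kappa>0$ and $\rho>0$, then $L_1>0$.
Consequently, using a separate limited-liability mechanism for each project, and in particular using a linear contract, loses $\Omega(n)$.
\end{corollary}
\begin{proof}
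If $L_1=0$, there are mechanisms for one project with $\rent\to0$ and $\pi_1\to0$.
Lemma~\ref{lem:local} gives $\dist(u_1,\U)\to0$, and Lemma~\ref{lem:quit} gives $u_1\ge-o(1)$.
By compactness $\U$ contains a nonnegative vector, so $\rho=0$.
Under separate mechanisms the agent best responds to each, so the loss is at least $nL_1$.
\end{proof}

\begin{prop}\label{prop:neighbors}
Consider $n$ copies of one project.
\begin{enumerate}
\item[(i)] If $\kappa>0$ and $\E w(S)-\kappa<w(\bot)$, then $L_n=O(1)$.
\item[(ii)] If the project is regular, $\kappa>0$, and the agent must choose which signals to buy before seeing any, then the least loss is $O(1)$.
\item[(iii)] If the project is regular, $\kappa=0$, and $0\notin\U$, then $L_n=\Theta(\sqrt{n\log n})$.
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:proofs}.
The repair problem with $\kappa=0$ has $\U=\{(2/3,-4/3)\}$, so part (iii) applies to it.

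\section{Future Work}
Our results are asymptotic and do not identify the optimal mechanism for a fixed $n$.
When a single project has several signals, Theorem~\ref{thm:debt} gives a logarithmic bound, but we have not determined the exact coefficient.
Projects with ties between efficient plans are also outside Theorem~\ref{thm:main}.

Two further questions concern that theorem itself.
We do not know whether $\rho=0$ always implies a bounded loss.
Nor do we know whether deterministic menus can achieve the coefficient $\rho$ when side bets are needed.

\appendix
\section{Omitted Proofs}\label{app:proofs}
\begin{proof}[Proof of Proposition~\ref{prop:neighbors}]
Rescale money so that rewards lie in $[0,1]$.
For the upper bounds we use debt contracts and the notation of Section~\ref{sec:debt}.

\smallskip
\emph{Parts (i) and (ii).}
In (i), if a free action attains $w(\bot)$, then paying nothing has a best response with zero loss.
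Otherwise the project is $\delta$-demanding for some $\delta>0$, as it is in (ii).
Lemma~\ref{lem:debt} applies in both cases, since the efficient policy is not adaptive.
Take $\theta=4\kappa$, and recall that $\E e^{-\theta X}\le e^{-\theta R}$.
If a best response has $D\ge\Delta'$ surely, for a constant $\Delta'>0$, then the lemma gives
\[ \min\{\theta\Delta',1\}\le\theta/n+e^{-\theta R}. \]
This is false for large $n$ when $R$ is a large enough constant.

In (i), every purchase has the same positive regret, so the agent buys nothing.
Then $Q$ is deterministic.
The lemma gives $\Pr[Q]<1$, so $\Pr[Q]=0$.

In (ii), skipping a signal has regret at least $\Delta$, so she buys all $n$.
With $\lambda=\theta/2$, Hoeffding's lemma gives $\E e^{-\lambda X}\le e^{-n\lambda^2/8}$.
Hence $\Pr[Q]=O(1/n)$.
In both cases, \eqref{eq:default} bounds the loss by $O(1)$.

\smallskip
\emph{Part (iii), upper bound.}
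Take $R=3s$.
By \eqref{eq:telescope}, the agent's utility is at most $R+M+N$ without default, and it is at most $0$ with default.
Her expected utility is at least $R$, so $\E[(R+M+N)\one_{\text{default}}]\le0$.
By the Azuma--Hoeffding inequality, $R+M+N\ge s$ except with probability $2n^{-2}$.
It is always at least $-2n$.
So $\Pr[\text{default}]=O(1/n)$, and the loss is at most $3s+O(1)$.

\smallskip
\emph{Part (iii), lower bound.}
We use $X_j$ and $u_j$ from the lower bound in Section~\ref{sec:general}.
Lemma~\ref{lem:quit} gives $X_j\ge0$.
Let $\zeta=\dist(0,\U)/2>0$, and let $E_j$ be the event $\|u_j\|_\infty<\zeta$.
By Lemma~\ref{lem:local} and \eqref{eq:waste}, $\sum_j\Pr[E_j]=O(\waste)$.

Let $0<\theta\le1/\zeta$ and $\gamma=q_0(\theta\zeta)^2/3$.
The function $e^{-x}-1+x$ is nonnegative, and it is at least $(\theta\zeta)^2/3$ when $|x|\ge\theta\zeta$.
Since $u_j$ has mean zero, $\E[e^{-\theta u_j(S_j)}\mid\F_{j-1}]$ is always at least $1$, and is at least $1+\gamma$ off $E_j$.
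As $e^{-\theta X_{j-1}}\le1$, this gives
\[ \E e^{-\theta X_j}\ge(1+\gamma)\,\E e^{-\theta X_{j-1}}-\gamma\Pr[E_j]. \]
Iterating, $e^{-\theta\cdot\rent}\le(1+\gamma)^{-n}+O(\gamma\cdot\waste)$.
Choose $\theta$ so that $\gamma=(\ln n)/n$.
Either $\waste\ge n^{2/3}$, or the right side is $O(n^{-1/3}\ln n)$.
In the second case, $\rent=\Omega((\ln n)/\theta)=\Omega(\sqrt{n\ln n})$.
\end{proof}

\end{document}
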